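# The Price of Prioritizing Local Scrubbing: Competitive Ratios for Cloud-Edge DDoS Mitigation with an Idle-Capacity Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**—An enterprise that scrubs DDoS traffic at its own edge and in remote clouds can favor the edge through a waste penalty, as proposed by Zhou et al. We measure waste as the idle fraction of the edge and ask what this penalty does to the best possible competitive ratio. There are $n$ unsplittable flows and $m\le n$ clouds. Volumes, prices and route setup costs are arbitrary, and running time is unrestricted. Without the penalty, a deterministic algorithm is $(2nm+1)$-competitive. With any positive penalty weight, the optimal deterministic ratio becomes $(m+1)^{(1-o(1))n}$, and the optimal randomized ratio against an oblivious adversary is $\Theta(n\log(m+1))$. The randomized ratio lies between $n-\lceil 2\log_2 n\rceil$ and $n+1$ for one cloud and $n\ge10$, and it equals $(1+o(1))\,n\ln m$ as $m\to\infty$. The lower bounds hold even with exact predictions over any fixed window. They use inputs of widely different scales.

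**Index Terms**—DDoS mitigation, edge scrubbing, waste penalty, competitive analysis, metrical task systems

## 1 Introduction

In hybrid DDoS defense, each suspicious flow is scrubbed either at a local facility of limited capacity or in one of several clouds. Clouds charge time-varying prices, and each redirection requires a route to be set up. Zhou et al. [1] formulated this scheduling problem. Because the local equipment has already been paid for, they also added a penalty on wasted edge capacity.

Their algorithms carry over to the penalized problem with small changes, and so do their guarantees. The penalty therefore looks harmless. Those guarantees, however, depend on the ranges of prices, volumes and setup costs, and they are unbounded even for fixed numbers of flows and clouds. They leave a basic question open: *does penalizing idle capacity make online scheduling harder?*

We show that it does, exponentially so for deterministic schedulers. Without the penalty, the edge only requires that enough traffic be sent away. With it, a few small flows can be arranged to fill the edge exactly, unless the other flows are offloaded in one particular pattern. The adversary can then attack one pattern at a time.

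We first give a randomized algorithm that perturbs the work function with one random bonus per route. Its ratio is $n+1$ for one cloud and $n(\ln m+\ln\ln m+O(1))$ for $m\ge2$, whatever the setup costs. It solves an offline instance exactly in each slot, so it is not a polynomial-time algorithm.

We next prove lower bounds, which are the main contribution. The penalty sees only whether a flow is local, yet we show that cloud prices let the adversary exploit the choice of cloud as well. For $m\le n$, the deterministic ratio is, up to $1-o(1)$ in the exponent, the number of all configurations. Our randomized algorithm is optimal up to a constant factor for all $m\le n$, and up to $1+o(1)$ when $m=1$ or $m\to\infty$. No fixed prediction window changes these conclusions.

Finally, we locate the source of the difficulty. A standard deterministic method has ratio $2nm+1$ without the penalty. Its ratio stays polynomial as long as the penalty per unit of capacity is within a polynomial factor of the cloud prices.

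## 2 Related Work

**Scrubbing Scheduling:** You et al. [2] studied auctions for cloud scrubbing. Zhou et al. [1] introduced the model used here, including the waste penalty and prediction windows. Luo et al. [3] studied advance contracts for cloud-edge scrubbing. We know of no earlier analysis of how the penalty affects the optimal competitive ratio.

**Covering and Caching:** Credit-based algorithms achieve linear ratios for caching and monotone covering [4], [5], [6]. Our baseline in Section 4.2 applies this known method. Doron-Arad and Naor [7] showed that randomized online set cover needs a ratio of at least order the square root of the number of sets. These problems are monotone in what is bought, and the penalty destroys that monotonicity.

**Metrical Task Systems:** Our problem is a task system on $S=(m+1)^n$ states. General results give the ratios $2S-1$ deterministically [8] and $O(\log^2S)=O(n^2\log^2(m+1))$ with randomization [9]. The universal lower bounds $2S-1$ [8] and $\Omega(\log S)$ [10] allow arbitrary tasks, so they do not apply to tasks generated by volumes and prices.

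The closest result is due to Hwang [11], on the generalized $k$-server problem over products of uniform metrics. With unit weights, its ratio lies between $\frac1{20}k\ln k$ and $(1+o(1))k\ln k$, and requests listing $B$ points admit the ratio $(k+1)\ln(2B)$. With arbitrary weights, the upper bound there is $20^k$ for any number of points. Our upper bound allows arbitrary weights and tasks, and it is linear in the number of coordinates when $m$ is fixed.

**Techniques We Build On:** Andrew et al. [12] added a random bias to the work function in one dimension. Conditioning on all but one perturbation comes from the analysis of perturbed leaders [13], [14]. Recursion over separated scales is standard in deterministic lower bounds [15], [16]. In randomized lower bounds it appears through unfair task systems [17], [18], [19], and Appendix E.2 rederives the known two-state step in the form we need. Confining an algorithm by repeated requests appears in [20]. We add a way to realize these recursions through waste and prices, and a recursion step that attains the constant in $n\ln m$.

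## 3 Model and Formulation

### 3.1 System Modeling

**Flows and Locations:** There are $n$ flows and $m$ clouds. Location $0$ is the edge. A configuration is a vector $y\in\{0,\dots,m\}^n$, and the initial configuration is $\mathbf 0$. Slot $t$ reveals volumes $\sigma_{jt}\ge0$, prices $b_{it}\ge0$ and an edge capacity $C_t>0$. An absent flow has volume zero and may keep its route, as in [1].

**Switching Cost:** Setting up the route $(i,j)$ of flow $j$ to cloud $i$ costs $c_{ij}>0$. With $c_{0j}=0$, moving from $y$ to $y'$ costs
$$c(y,y')=\sum_{j:\,y'_j\ne y_j}c_{y'_jj}.$$
This function satisfies the triangle inequality.

**Service Cost:** Let $\ell_t(y)=\sum_{j:y_j=0}\sigma_{jt}$ be the edge load, $d\ge0$ the unit operating cost and $a\ge0$ the penalty weight. If $\ell_t(y)\le C_t$, then
$$f_t(y)=d\,\ell_t(y)+\sum_{j:\,y_j\neq0}b_{y_jt}\,\sigma_{jt}+a\Big(1-\frac{\ell_t(y)}{C_t}\Big).\tag{1}$$
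Otherwise $f_t(y)=\infty$.

**Meaning of Waste:** Equation (1) charges for capacity that is actually idle, following the description in [1, Sec. 6.1]. The printed constraints (10c)–(10e) there also let a local flow book more capacity than it uses. We exclude this, which in their notation means adding $C_tz_{jt}\le\sigma_{jt}$. Theorem 1 holds under either reading. The lower bounds need ours.

### 3.2 Problem Formulation and Challenges

**Problem Formulation:** The scheduler chooses $y_t$ after seeing slot $t$, and minimizes
$$\sum_{t=1}^T\big[c(y_{t-1},y_t)+f_t(y_t)\big].$$
With a prediction window of length $w\ge1$, it sees slots $t,\dots,t+w-1$ exactly. Let OPT be the offline optimum. An algorithm is $r$-competitive if its expected cost on every fixed input is at most $r\cdot\mathrm{OPT}$ plus a constant that does not depend on the slots.

Fix $a>0$, $d\ge0$ and $w$. We write $\mathrm{Det}(n,m)$ and $\mathrm{Rand}(n,m)$ for the supremum, over setup costs, of the optimal deterministic and randomized ratios. None of our bounds on them depends on $a$, $d$ or $w$.

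**Challenges:** An upper bound must handle exponentially many states whose distances span arbitrarily many scales. A lower bound must work with very restricted tasks, because flows interact only through the single number $\ell_t(y)$.

## 4 Online Algorithms

### 4.1 Algorithm for Arbitrary Penalties

The work function is defined by $W_0(y)=c(\mathbf 0,y)$ and
$$W_t(y)=\min_z\big\{W_{t-1}(z)+f_t(z)+c(z,y)\big\}.\tag{2}$$
It is the least cost of serving $t$ slots and then moving to $y$.

For $m=1$, let $X$ be uniform on $(0,1)$, and put $\eta=0$ and $\delta=1$. For $m\ge2$, put $\eta=\ln(1+m\ln m)$ and $\delta=\eta/(e^\eta-1)$, and give $X$ a density proportional to $e^{-\eta x}$ on $(0,1)$. In both cases the density on $(0,1)$ is
$$\eta\Pr(X>x)+\delta.\tag{3}$$

> **Algorithm 1: Perturbed Work Function**
> 1. Draw independent copies $X_{ij}$ of $X$, once. Set $\xi_{ij}=c_{ij}X_{ij}$, $\xi_{0j}=0$ and $\xi(y)=\sum_j\xi_{y_jj}$.
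> 2. In slot $t$, choose the configuration $y_t$ that minimizes $W_t(y)-\xi(y)$.

### 4.2 Algorithm for Weak Penalties

The second algorithm replaces the penalty by a surcharge on offloaded traffic. It runs a virtual schedule in which each slot lasts one unit of continuous time. Every route has a credit in $[0,c_{ij}]$, initially zero.

> **Algorithm 2: Credits, in slot $t$**
> 1. Whenever the edge is overloaded, freeze time and raise all credits of all local flows at unit rate until the overload ends.
> 2. While time runs, raise all credits of each local flow $j$ at rate $d\sigma_{jt}$. If flow $j$ is in cloud $i$, lower the credit of $(i,j)$ at rate $(b_{it}+a/C_t)\sigma_{jt}$.
> 3. Throughout, a local flow takes a route as soon as that route's credit is full. An offloaded flow returns to the edge when the credit of its route reaches zero.
> 4. Output a configuration of least $f_t$ among those occupied for positive time.

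Each slot has finitely many events, since every return of a flow after its first requires draining a full credit at a bounded rate.

## 5 Performance Analysis

### 5.1 Overview

Algorithm 1 pays at most OPT for service, and each flow pays at most $(\eta+m\delta)\,\mathrm{OPT}$ in expectation for switching. Both lower bounds use nested phases. Each level of nesting multiplies the deterministic ratio by the number of available branches, and adds roughly the logarithm of that number to the randomized ratio.

### 5.2 Analysis of the Algorithms

**Theorem 1.** *Algorithm 1 has expected cost at most $(1+n(\eta+m\delta))\,\mathrm{OPT}$. This ratio is $n+1$ for $m=1$ and $n(\ln m+\ln\ln m+O(1))$ for $m\ge2$. The bound holds for all nonnegative service costs $f_t$ that are finite on some configuration.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Suppose $a\le\kappa\,C_tb_{it}$ for all $i,t$ and some $\kappa\ge0$. Then Algorithm 2 costs at most $(2nm+1+2nm\kappa)\,\mathrm{OPT}$. In particular, it is $(2nm+1)$-competitive when $a=0$.*

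*Proof.* See Appendix B. ∎

### 5.3 Lower Bounds

Let $a>0$ and $n\ge10$, and put $N=n-\lceil2\log_2n\rceil-1$. The following results hold for every $d$ and every window length $w$.

**Theorem 3.** *For $1\le K\le m$ and positive integers $s_0,\dots,s_K$ with sum $N$,*
$$\mathrm{Det}(n,m)\ge\frac{N!}{s_0!\cdots s_K!}.$$

*Proof.* See Appendices C and D. ∎

**Theorem 4.** *(a) For every $m\ge1$, $\mathrm{Rand}(n,m)\ge n-\lceil2\log_2n\rceil$.*

*(b) As $\mu=\min\{m,n\}\to\infty$, $\mathrm{Rand}(n,m)\ge(1-o(1))\,n\ln\mu$.*

*Proof.* See Appendices C and E. ∎

**Corollary 5.** *Uniformly over $1\le m\le n$, as $n\to\infty$,*
$$\mathrm{Det}(n,m)=(m+1)^{(1-o(1))n},\qquad \mathrm{Rand}(n,m)=\Theta(n\log(m+1)).$$
*Moreover, $\mathrm{Rand}(n,1)=n+O(\log n)$, and $\mathrm{Rand}(n,m)=(1+o(1))\,n\ln m$ when $m\to\infty$ with $m\le n$.*

*Proof.* The randomized statements follow from Theorems 1 and 4, using part (a) for bounded $m$.

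For the deterministic upper bound, charge half of each setup cost on entering a route and half on leaving it. This gives a metric and changes the cost of any schedule by a bounded amount. Every metrical task system on $S$ states has a deterministic $(2S-1)$-competitive algorithm [8]. Hence $\mathrm{Det}(n,m)\le2(m+1)^n-1$.

For the lower bound, take $K=\min\{m,N-1\}$ and nearly equal parts in Theorem 3. The resulting coefficient is the largest of $\binom{N+K}{K}$ terms that sum to $(K+1)^N$. Also,
$$\ln\tbinom{N+K}{K}\le\min\{K\ln(N+1),\,2N\}=o(n\ln(m+1)),$$
using the first bound for $K\le\sqrt n$ and the second otherwise. Finally, $N\ln(K+1)=(1-o(1))\,n\ln(m+1)$. ∎

## 6 Discussions on Security Analysis

*What if the attacker watches the routes?* Then randomization helps little. Ben-David et al. [21] proved that a ratio $\alpha$ against adaptive online adversaries and a ratio $\beta$ against oblivious adversaries together yield a deterministic ratio $\alpha\beta$. For $w=1$ and $m\le n$, Theorem 1 and Corollary 5 therefore give $\alpha\ge(m+1)^{(1-o(1))n}$ for the worst setup costs. This adversary controls prices and capacities as well as traffic.

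*How realistic are the hard instances?* They use very long horizons, widely separated setup costs, negligible operating costs, and cloud prices that are usually zero. Theorem 2 shows that an exponential deterministic ratio requires $a/(C_tb_{it})$ to be exponentially large or infinite for some $i,t$. The lower bounds thus describe what can be guaranteed without assumptions on the input ranges.

*Can an operator favor the edge without this difficulty?* A surcharge of $a/C_t$ per unit of offloaded traffic gives the same optimal schedules as the penalty, and it admits the ratio $2nm+1$ (Appendix B). The two objectives differ by an amount that no schedule can influence. Under overload this amount is added to OPT, so the surcharge guarantee is the less demanding one.

## 7 Concluding Remarks

For $m\le n$, penalizing idle capacity raises the optimal deterministic ratio from at most $2nm+1$ to $(m+1)^{(1-o(1))n}$. Against oblivious adversaries, randomization brings it down to $\Theta(n\log(m+1))$. We have not determined the leading constant for fixed $m\ge2$, or the order of the randomized ratio when $m$ is superpolynomial in $n$.

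## Appendix A: Proof of Theorem 1

The functions $W_t$ are finite. The triangle inequality gives $W_t(y)\le W_t(z)+c(z,y)$, so (2) implies $W_t\ge W_{t-1}$. Returning to the edge is free, so $W_T(\mathbf 0)=\mathrm{OPT}$.

For the analysis, append a slot $T+1$ that costs $0$ at $\mathbf 0$ and $\infty$ elsewhere. Then $W_{T+1}=W_0+\mathrm{OPT}$. Put $\Phi_t=\min_y\{W_t(y)-\xi(y)\}$. Almost surely all these minimizers are unique. Comparing coordinates and using $0<\xi_{ij}<c_{ij}$ gives
$$\xi(y)-\xi(z)<c(z,y)\qquad\text{for }z\ne y.\tag{4}$$
In particular, $y_0=y_{T+1}=\mathbf 0$, $\Phi_0=0$ and $\Phi_{T+1}=\mathrm{OPT}$.

**Service cost.** Let $z$ attain the minimum in (2) for $y=y_t$. Then
$$W_t(z)\le W_{t-1}(z)+f_t(z)=W_t(y_t)-c(z,y_t).$$
If $z\ne y_t$, then (4) contradicts the minimality of $y_t$. Hence $W_t(y_t)=W_{t-1}(y_t)+f_t(y_t)$, which gives $f_t(y_t)\le\Phi_t-\Phi_{t-1}$. So every $y_t$ is feasible, and the total service cost is at most OPT.

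**Switching cost.** The schedule ends at $\mathbf 0$, so we may charge each setup cost when the route is left. Fix a route $(i,j)$ and condition on all bonuses except $\xi_{ij}$. Define
$$M_t=\xi_{ij}+\min_{y:\,y_j=i}\{W_t(y)-\xi(y)\},\qquad B_t=\min_{y:\,y_j\ne i}\{W_t(y)-\xi(y)\}.$$
Both sequences are nondecreasing and do not depend on $\xi_{ij}$. Also, $M_{T+1}-M_0=\mathrm{OPT}$.

Almost surely, the route is used in slot $t$ exactly when $\xi_{ij}>\theta_t:=M_t-B_t$. Put $\Delta_t=M_t-M_{t-1}$, so that $\theta_t\le\theta_{t-1}+\Delta_t$. Leaving the route in slot $t$ requires $\xi_{ij}\in(\theta_{t-1},\theta_{t-1}+\Delta_t]$. By (3),
$$\begin{aligned}c_{ij}\Pr(\text{leave in slot }t)&\le\int_{\theta_{t-1}}^{\theta_{t-1}+\Delta_t}\big(\eta\Pr(\xi_{ij}>u)+\delta\big)\,du\\&=\eta\,\mathbb E\min\{\Delta_t,(\xi_{ij}-\theta_{t-1})^+\}+\delta\Delta_t.\end{aligned}$$
If $\xi_{ij}>\theta_{t-1}$, then $\Phi_{t-1}=M_{t-1}-\xi_{ij}$, and
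$$\Phi_t\ge\min\{M_t-\xi_{ij},B_{t-1}\}=\Phi_{t-1}+\min\{\Delta_t,\xi_{ij}-\theta_{t-1}\}.$$
Sum over $t$ and remove the conditioning. The expected charge to the route is at most
$$\eta\,\mathbb E\sum_t(\Phi_t-\Phi_{t-1})\,\mathbf 1[y_{t-1,j}=i]+\delta\,\mathrm{OPT}.$$
For fixed $j$ and $t$, the indicators sum over $i$ to at most one. Each flow therefore pays at most $(\eta+m\delta)\,\mathrm{OPT}$ in expectation. For $m\ge2$, we have $\eta+m\delta=\eta(1+1/\ln m)=\ln m+\ln\ln m+O(1)$. ∎

## Appendix B: Proof of Theorem 2

**The case $a=0$.** Let $\Gamma$ be the total length of the raises in Line 1, plus the virtual schedule's edge cost. The total credit raised is at most $nm\Gamma$. Each setup follows a rise of that route's credit from $0$ to $c_{ij}$, and the cloud fees equal the credit drained. So setups and fees are each at most $nm\Gamma$, and the virtual schedule costs at most $(2nm+1)\Gamma$. By Line 4 and the triangle inequality, the output costs no more.

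It remains to show $\Gamma\le\mathrm{OPT}$. Fix an optimal schedule. During Line 1, it offloads at least one of the virtual schedule's local flows, so a route it is using gains credit at unit rate. Edge cost for a flow $j$ is either paid by the optimal schedule too, or raises the credit of its route for $j$ by the same amount. Over a maximal interval in which it uses $(i,j)$, that route gains at most $c_{ij}$ plus the credit drained. The credit drained is at most the fees that the optimal schedule pays on the route in this interval. Summing gives $\Gamma\le\mathrm{OPT}$.

**The case $a>0$.** Algorithm 2 behaves as on the instance with no penalty and prices $b_{it}+a/C_t$. Let $V_t=\sum_j\sigma_{jt}$. In that instance, every feasible schedule costs its original cost plus $Z=\sum_ta(V_t/C_t-1)$. The algorithm's original cost is therefore at most
$$(2nm+1)(\mathrm{OPT}+Z)-Z.$$
Every feasible schedule offloads volume at least $V_t-C_t$ in slot $t$, at a price of at least $a/(\kappa C_t)$. Hence $Z\le\kappa\,\mathrm{OPT}$. ∎

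## Appendix C: The Common Construction

Let $p=\lceil2\log_2n\rceil$. We use $p+1$ flows as *fillers*, with tiny setup costs. The other $N$ flows are *main* flows. The *pattern* of a configuration is its set of offloaded main flows. Costs are measured in units of $Ma$, where $M$ is a large integer.

### C.1 Testing one pattern

**Lemma 6.** *For every set $U$ of main flows there is a sequence of slots with zero prices, the* test of $U$*, with the following property. For a schedule whose pattern stays fixed, the least possible total penalty is one unit if the pattern is $U$, and zero otherwise.*

*Proof.* Give the flows in $U$ volume $N+1$ and the other main flows volume $1$. Give the fillers the volumes $1,2,\dots,2^{p-1}$ and $2^p+1$. Set the capacity to $C=2^p+N-|U|$, and repeat this slot $MC$ times.

The local main volume $V$ satisfies $0\le V\le N(N+1)<2^p$. It equals $N-|U|$ exactly when the pattern is $U$. The remaining capacity $C-V$ therefore lies in $[1,2^{p+1}]$, and it equals $2^p$ exactly for the pattern $U$. The subset sums of the fillers are all integers in $[0,2^{p+1}]$ except $2^p$. So the least penalty per slot is $a/C$ for the pattern $U$, and zero for every other pattern. ∎

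### C.2 Levels and branches

A *commitment* assigns a side, edge or cloud, to each of some main flows. A pattern *agrees* with it if these flows are on their assigned sides. An algorithm *breaks* a commitment during an interval if its pattern disagrees with it in some slot of the interval.

Each route of a main flow receives a level in $\{1,\dots,K\}$. Routes whose level is not specified receive level $K$. A route of level $k$ has setup cost $I_k+D_k$, where $I_k\ge1$ and $1\le D_1\le\dots\le D_K$. We charge the online algorithm $I_k$ on entering the route and $D_k$ on leaving it. These charges never total more than its true switching cost.

A *path at level $k$* is a commitment $F=H_K\cup\dots\cup H_{k+1}$, formed by choosing one *branch* at each higher level. The path at level $K$ is empty. For $k\ge1$, the branches that can extend $F$ form a family $\mathcal H_k(F)$ of commitments on flows outside $F$. We put $\mathcal H_0(F)=\emptyset$.

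Whenever a level-$k$ branch assigns a flow to the cloud side, it designates a level-$k$ route for that flow. The configuration $y(F)$ uses the routes designated along $F$ and keeps all other main flows at the edge. Each of our constructions has two properties.

- **(P1)** The pattern of $y(F\cup H)$ disagrees with every branch $H'\in\mathcal H_k(F)$ other than $H$.
- **(P2)** If a level-$k$ branch assigns a flow to the edge, then all routes of that flow have level $k$, and $I_k=D_k$.

### C.3 Checks and phases

The block $\mathrm{Check}(k,F)$ has three parts.

1. It starts with $w$ slots in which no flow is present.
2. For each main flow $j$ it has one *probe* slot. Only $j$ is present, and the capacity equals its volume. Prices are set so that routes of $j$ with level below $k$ cost one unit and its other routes cost zero.
3. It ends with the test of every pattern that agrees with $F$ but with no member of $\mathcal H_k(F)$.

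The input is a sequence of checks followed by $w$ empty slots. A prediction window therefore reveals nothing about the next check before that check begins.

Let $\mathrm{cost}_F$ denote the algorithm's service cost plus its charges for main flows outside $F$.

**Lemma 7.** *Suppose that during $\mathrm{Check}(k,F)$ the algorithm does not break $F$ and has $\mathrm{cost}_F<1$. Then $k\ge1$, and the algorithm ends the check* locked *on some $H\in\mathcal H_k(F)$. This means that if it later breaks $H$, the flows of $H$ are charged at least $D_k$ between the end of the check and that break.*

*Proof.* Every move of a main flow is charged at least $1$. So no main flow outside $F$ moves, and the pattern is constant. By Lemma 6, the pattern agrees with some $H\in\mathcal H_k(F)$, which forces $k\ge1$. By the probes, every offloaded flow of $H$ uses a route of level at least $k$. Leaving such a route is charged at least $D_k$. By (P2), offloading an edge flow of $H$ is charged $D_k$. ∎

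A *lock sequence* consists of $\lceil D_k\rceil$ copies of $\mathrm{Check}(k,F)$. By Lemma 7, during it the algorithm breaks $F$, incurs $\mathrm{cost}_F\ge D_k$, or becomes locked on a branch.

Define $\mathrm{Phase}(0,F)=\mathrm{Check}(0,F)$. For $k\ge1$, $\mathrm{Phase}(k,F)$ is a sequence of *rounds*. Each round is a lock sequence followed by some *calls* of $\mathrm{Phase}(k-1,F\cup H)$ with $H\in\mathcal H_k(F)$. Appendices D and E specify the calls.

### C.4 Offline costs

The *overhead* of an offline schedule consists of its penalties in empty slots and probes, its filler setups, and its edge operating costs. The first part is at most $(w+N)/M$ units per check.

Once $M$ is fixed, checks have bounded length. The other two parts can then be made arbitrarily small by shrinking the filler setup costs and scaling all volumes and capacities down. Scaling affects neither feasibility nor the penalty, and we rescale the probe prices to match. In each construction, the expected number of checks in $\mathrm{Phase}(K,\emptyset)$ has a finite bound that does not depend on these choices. The expected overhead per top-level phase is thus arbitrarily small, and we omit it.

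Lemma 6 and (P1) now give two facts.

- A schedule in $y(F)$ pays $1$ for $\mathrm{Phase}(0,F)$.
- A schedule in $y(F\cup H)$, with $H\in\mathcal H_k(F)$, pays nothing for $\mathrm{Check}(k,F)$ or for calls of other branches. Its routes have level at least $k$, and its pattern is never tested there.

We write $O_k$ for an upper bound on the (expected) offline cost of serving $\mathrm{Phase}(k,F)$, starting and ending in $y(F)$. We take $O_0=1$.

Suppose that every deterministic online algorithm pays at least $A_K$ for $\mathrm{Phase}(K,\emptyset)$ after any history. Repeating this phase absorbs any additive constant, so $\mathrm{Det}(n,m)\ge A_K/O_K$. If the phases are drawn independently of the algorithm and the bounds hold in expectation, then averaging over the algorithm's coins gives $\mathrm{Rand}(n,m)\ge A_K/O_K$.

## Appendix D: Proof of Theorem 3

For $k\le K$, give level $k$ to the routes of all main flows to cloud $k$. A branch in $\mathcal H_k(F)$ assigns any $s_k$ main flows outside $F$ to the cloud side. Distinct sets of equal size do not contain one another, so (P1) holds. Property (P2) is vacuous. The sizes $|\mathcal H_k|$ do not depend on $F$, and their product is $Q=N!/(s_0!\cdots s_K!)$.

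Fix a large integer $R$, and put $A_k=R^k$, $D_k=A_{k-1}$ and $I_k=1$. A phase has $R$ rounds. If the algorithm becomes locked during a round's lock sequence, the adversary makes one call, for the first branch on which it was locked. Otherwise the round has no call.

**Online cost.** We claim that in $\mathrm{Phase}(k,F)$ the algorithm breaks $F$ or has $\mathrm{cost}_F\ge A_k$. Lemma 7 gives the case $k=0$.

Let $k\ge1$, and suppose $F$ is not broken. A round without a call costs at least $D_k=A_{k-1}$. Consider a round that calls $H$. By induction, either $\mathrm{cost}_{F\cup H}\ge A_{k-1}$ during the call, or $H$ is broken. In the latter case the flows of $H$ are charged at least $D_k$ in this round. So every round contributes at least $A_{k-1}$, which proves the claim.

**Offline cost.** The offline schedule moves to $y(F\cup H)$ for a least-called branch $H$ and serves its calls recursively. The move costs $s_k(A_{k-1}+1)\le2NA_{k-1}$. We may therefore take
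$$O_k=2NA_{k-1}+\frac{R}{|\mathcal H_k|}\,O_{k-1}.$$
Dividing by $A_k$ and iterating gives $O_K/A_K\le2NK/R+1/Q$. Letting $R\to\infty$ proves the theorem. ∎

## Appendix E: Proof of Theorem 4

### E.1 Random phases

Fix integers $\Lambda\ge2$, $g\ge2$, $h\ge1$ and $q_k\ge2g$. Each family $\mathcal H_k(F)$ with $k\ge1$ will have $g^h$ branches, indexed by the words of length $h$ over $g$ letters. A level-$k$ phase has $h$ *stages* of $q_k$ rounds each.

In a round of stage $\tau$, the adversary draws a uniform letter $v$ after the lock sequence. It then performs *sweeps*. A sweep calls, once each, all branches whose $\tau$-th letter is $v$. After each sweep, the round ends with probability $1/\Lambda$. All random choices are independent. The number $G$ of sweeps is geometric, with $\mathbb EG=\Lambda$ and $\mathbb EG^2=\Lambda(2\Lambda-1)$. Put
$$A_0=1,\qquad D_k=(\Lambda+1)A_{k-1},\qquad A_k=\frac{hq_k\Lambda}{g}A_{k-1}.$$
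Since $q_k\ge2g$, we have $D_k\le A_k$.

**Lemma 8.** *After any history, every deterministic algorithm satisfies the following over $\mathrm{Phase}(k,F)$:*
$$\mathbb E\,\mathrm{cost}_F+2A_k\Pr(F\text{ is broken})\ge A_k.$$

*Proof.* Lemma 7 gives the case $k=0$. Let $k\ge1$ and $A=A_{k-1}$. We first show that each round, after any history, satisfies
$$\mathbb E\,\mathrm{cost}_F+D_k\Pr(F\text{ is broken in the round})\ge\Lambda A/g.\tag{5}$$

This is immediate if the algorithm breaks $F$ or incurs $\mathrm{cost}_F\ge D_k$ during the lock sequence. Otherwise it becomes locked on a branch $H$ before $v$ is drawn. With probability $1/g$ the sweeps include $H$, and we condition on this event.

Let $J$ count the calls of $H$ up to and including the first one in which $F\cup H$ is broken. If there is no such call, put $J=G$. Let $\pi$ be the probability that there is one. The event $J\ge\nu$ is decided before the $\nu$-th call starts. Applying the induction hypothesis to these calls and summing gives
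$$\mathbb E\,\mathrm{cost}_{F\cup H}+2A\pi\ge A\,\mathbb EJ.$$
By memorylessness, $\mathbb E(G-J)=(\Lambda-1)\pi$. Hence
$$\mathbb E\,\mathrm{cost}_{F\cup H}+D_k\pi\ge\Lambda A.$$
If $F\cup H$ is broken, then either $F$ is broken or the flows of $H$ are charged at least $D_k$ in this round. That charge counts toward $\mathrm{cost}_F$ but not toward $\mathrm{cost}_{F\cup H}$. This proves (5).

Now sum (5) over the rounds up to and including the first one that breaks $F$. Let $\pi'$ be the probability that some round does. The expected number of rounds in the sum is at least $hq_k(1-\pi')$. So
$$\mathbb E\,\mathrm{cost}_F+D_k\pi'\ge A_k(1-\pi'),$$
and $D_k\le A_k$ completes the induction. ∎

The empty path cannot be broken, so a top-level phase costs at least $A_K$ in expectation. It remains to bound $O_K$. The offline schedules below choose branches using only the letters and sweep counts of the current phase. These are independent of the randomness inside the calls, so each call of the occupied branch costs at most $O_{k-1}$ in expectation.

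### E.2 Part (a)

Take $K=N$, $g=2$ and $h=1$. All routes of main flow $k$ have level $k$, and $I_k=D_k$. The two branches at level $k$ put flow $k$ on the edge side and on the cloud side. Properties (P1) and (P2) hold.

Fix $k$, write $q=q_k$, and measure offline costs in multiples of $O_{k-1}$. The offline schedule faces a two-state problem. A round costs $G$ on side $v$ and nothing on the other side. Because the schedule starts and ends on the edge side, each change of side can be priced at $\Delta=D_k/O_{k-1}$.

Let $\omega_0,\omega_1$ be the work function of this two-state problem, initially $0$ and $\Delta$, and let $z=\omega_1-\omega_0$. A round replaces $z$ by $z\pm G$, with a uniform sign, and then clips it to $[-\Delta,\Delta]$. Let $Y\ge0$ be the amount clipped. Then $\omega_0+\omega_1$ grows by $G-Y$, and the new difference $z'$ satisfies
$$z'^2=(z\pm G)^2-2\Delta Y-Y^2.\tag{6}$$

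Condition on $z$, the sign, and the event $Y>0$. Then $Y$ is distributed as $G-\theta$ for some $\theta\in[0,1)$. Its mean $u=\Lambda-\theta$ lies in $(\Lambda-1,\Lambda]$, so its second moment satisfies
$$\Lambda(\Lambda-1)+u^2\le(2\Lambda-1)u.$$
Thus $\mathbb EY^2\le(2\Lambda-1)\,\mathbb EY$ in every round.

Take expectations in (6) and sum over the $q$ rounds. Since $z^2$ starts at its maximum value $\Delta^2$,
$$\sum\mathbb EY\ge\frac{q\Lambda(2\Lambda-1)}{2\Delta+2\Lambda-1}.$$
The final value of $\omega_0$ is at most $\Delta$ plus half the growth of $\omega_0+\omega_1$. So we may take
$$O_k=D_k+O_{k-1}\cdot\frac{q\Lambda}{2}\cdot\frac{2\Delta}{2\Delta+2\Lambda-1}.$$
Recall that $A_k=q\Lambda A_{k-1}/2$ and $\Delta=(\Lambda+1)A_{k-1}/O_{k-1}$. As $q\to\infty$,
$$\frac{A_k}{O_k}\longrightarrow\frac{A_{k-1}}{O_{k-1}}+\frac{2\Lambda-1}{2\Lambda+2}.$$
Choose $\Lambda$ large, and then $q_1,\dots,q_N$ large in turn. The ratio $A_N/O_N$ comes arbitrarily close to $N+1=n-\lceil2\log_2n\rceil$. ∎

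### E.3 Part (b)

Fix $\varepsilon\in(0,1)$. The constants $g$ and $\Lambda$, chosen below, depend only on $\varepsilon$.

**Levels and branches.** Put $L=\min\{m,\lfloor n/\ln n\rfloor\}$, and let $h$ be the largest integer with $g^h\le L/\ln L$. Form $\lfloor N/(L+g^h)\rfloor$ disjoint groups of $L+g^h$ main flows, numbered from $0$. For a flow $j$ in group $r$ and a cloud $i\le L$, give the route $(i,j)$ level $rL+i$. As $\mu\to\infty$,
$$K=L\Big\lfloor\frac{N}{L+g^h}\Big\rfloor=(1-o(1))\,n,\qquad h\ln g=(1-o(1))\ln\mu.\tag{7}$$

At level $k=rL+i$, the path $F$ contains fewer than $L$ flows of group $r$. Take the first $g^h$ flows of this group outside $F$. Each of them defines one branch, which assigns that single flow to the cloud side. Put $I_k=1$. Property (P1) holds, and (P2) is vacuous.

**One stage.** In a stage of $q$ rounds, let $Z_v$ be the number of sweeps with letter $v$. The vector $Z$ is a sum of $q$ independent, identically distributed vectors. Each has coordinate means $\Lambda/g$ and covariance matrix
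$$\frac{\Lambda(2\Lambda-1)}{g}\,\mathrm{Id}-\frac{\Lambda^2}{g^2}\,\mathbf 1\mathbf 1^{\mathsf T}.$$
The difference between the minimum and the average of the coordinates depends only on the projection orthogonal to $\mathbf 1$. This projection removes the second term of the covariance.

Let $\gamma_g$ be the expected maximum of $g$ independent standard normal variables. For fixed $g$ and $\Lambda$, the central limit theorem gives, as $q\to\infty$,
$$\mathbb E\min_vZ_v=\frac{q\Lambda}{g}\Big(1-(\gamma_g+o(1))\sqrt{(2-1/\Lambda)\,g/q}\Big).\tag{8}$$
The expectations converge because the normalized sums have bounded second moments.

**One phase.** The offline schedule occupies the branch whose $\tau$-th letter is a least-swept letter of stage $\tau$, for every $\tau$. So we may take
$$O_k=D_k+1+h\,O_{k-1}\,\mathbb E\min_vZ_v.$$
Put $x_k=O_k/A_k$ and $\lambda=(1-\varepsilon)\ln g$. We have $D_k+1\le(\Lambda+2)A_{k-1}$, and $\gamma_g\sim\sqrt{2\ln g}$ as $g\to\infty$. By (8), we can fix $g$, $\Lambda$ and $q^*\ge2g$, depending only on $\varepsilon$, so that $q_k\ge q^*$ implies
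$$x_k\le\frac{(1+\varepsilon)g}{hq_k}+\Big(1-2\sqrt{\lambda g/q_k}\Big)x_{k-1}.\tag{9}$$

**All levels.** Take $q_k=\lfloor\lambda g(k+k_0)^2\rfloor$. Here $k_0\ge2$ depends only on $\varepsilon$, and is large enough that $q_k\ge q^*$ and $(1+\varepsilon)q_k\ge\lambda g(k+k_0)^2$ for all $k\ge1$. With $u=k+k_0$, inequality (9) gives
$$x_k\le\frac{(1+\varepsilon)^2}{h\lambda u^2}+\Big(1-\frac2u\Big)x_{k-1}.$$
Multiplying by $u(u-1)$ yields
$$u(u-1)\,x_k\le\frac{(1+\varepsilon)^2}{h\lambda}+(u-1)(u-2)\,x_{k-1}.$$
This telescopes from $x_0=1$ to
$$K^2x_K\le k_0^2+\frac{(1+\varepsilon)^2K}{h\lambda}.$$
Since $h\lambda=O(\log n)=o(K)$, the term $k_0^2$ is negligible. By (7),
$$\mathrm{Rand}(n,m)\ge\frac1{x_K}\ge(1-o(1))\,\frac{1-\varepsilon}{(1+\varepsilon)^2}\,n\ln\mu.$$
As $\varepsilon$ was arbitrary, part (b) follows. ∎
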